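\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\1{\mathbf{1}}
\def\dd{\,{\rm d}}
\def\vt{\vartheta}
\def\hv{\hat\vartheta_T}
\def\eop{\hfill$\square$\medskip}

\begin{document}

\title{On the Worst-Case Power of the Martingale Transformation Test for
Ergodic Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kleptsyna and Kutoyants used a martingale transformation to obtain an
asymptotically distribution free test for the trend of an ergodic diffusion. We
show that their conditions give no guarantee of power. For any $L_2$-compact
set of bounded local alternatives there is a one-parameter model in which the
limit power on this set is arbitrarily close to the size, while the
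untransformed test works almost as if the parameter were known. In the limit
problem this loss affects every transformation into a Wiener martingale of the
same filtration, linear or not.

We find the exact order of the worst loss on monotone alternatives. Let
$\Lambda$ bound the logarithm of the ratio of the information determinants of
the line and of the half-line above the median. In the worst model, the largest
$L_2$ shift produced by a decreasing alternative with values in $[0,1]$ is of
order $\Lambda^{-1}$ for one parameter and $\Lambda^{-3/2}$ for two or more.
For any $\rho_T\to0$ we also construct a model in which the test misses smooth
alternatives at distance at least $\rho_T$. Finally, for a class of
one-parameter models, we give a necessary and sufficient condition for the
version of the test without the It\^o boundary term to have the correct size.
\end{abstract}

\section{Introduction}

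A goodness of fit test is {\it asymptotically distribution free} (ADF) if the
limit law of its statistic under the hypothesis is the same for all models. For
i.i.d. observations and a simple hypothesis the Cram\'er--von Mises test is
ADF. Estimation of a parameter destroys this property \cite{Dar}. Khmaladze
\cite{Kh81} restored it by replacing the empirical process with its innovation
martingale.

Kleptsyna and Kutoyants \cite{KK} applied this idea to the hypothesis that an
ergodic diffusion satisfies
$$
{\rm d}X_s=S(\vt,X_s)\dd s+\sigma(X_s)\dd W_s,\qquad 0\le s\le T,\quad
\vt\in\Theta\subset\RR^d .
$$
With $\hv$ the maximum likelihood estimator (MLE), they start from
$$
\xi_T(x)=\frac1{\sqrt T}\int_0^T\frac{\1_{\{X_s<x\}}}{\sigma(X_s)}
\left[{\rm d}X_s-S(\hv,X_s)\dd s\right].
$$
Let $t=F(\vt,x)$, where $F(\vt,\cdot)$ is the invariant distribution function,
and let $h(t)$ be the score $\partial_\vt S/\sigma$ written in this variable.
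The limit $U(t)$ of $\xi_T(x)$ is a Wiener process $w$ conditioned on
$\int_0^1h\dd w=0$. If the matrices $N(t)=\int_t^1hh^*\dd s$, $t<1$, are
nondegenerate, then
\begin{equation}
\label{L}
L[U](t)=U(t)+\int_0^th(s)^*N(s)^{-1}\int_0^sh(v)\dd U(v)\dd s
\end{equation}
is a Wiener process. The test of \cite{KK} rejects the hypothesis when the
$L_2$ norm of the empirical version of $L[U]$ is large.

The work \cite{KK} treats only the size of this test. We ask what can be added
about its power, and how the answer depends on the degree of nondegeneracy of
$N(t)$.

The transformation \eqref{L} is invertible and preserves the statistical
distance between the hypothesis and contiguous alternatives \cite{Kh93,KhK04}.
In this sense it loses no information. On the other hand, any fixed test has
appreciable local power in only finitely many directions \cite{MS,Jan,Esc},
and the transformation moves these directions. Transformed and untransformed
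tests have been compared in particular models \cite{KS,Par}, and the effect of
the degeneration of $N(t)$ on convergence under the hypothesis is studied in
\cite{KhK09}. We do not know of an earlier result on the worst loss of power
over the models with a given number of parameters.

All our examples are smooth perturbations $-x+\langle\vt,g(x)\rangle$ of the
Ornstein--Uhlenbeck trend, and they satisfy the conditions of \cite{KK}.
Theorem \ref{T1} shows that one parameter can hide any given compact set of
bounded local alternatives, although its estimation has almost no effect on
$\xi_T$. In the limit problem, no other transformation of $U$ into a Wiener
martingale of its filtration avoids this. Theorem \ref{T2} gives matching
upper and lower bounds for monotone alternatives in terms of
$\Lambda=\ln[\det N(0)/\det N(1/2)]$. In the worst model, even the most
visible of these alternatives needs an observation time longer by a factor of
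order $\Lambda^2$ if $d=1$, and of order $\Lambda^3$ for every $d\ge2$.
Theorem \ref{T3} shows that the conditions of \cite{KK} imply no rate of
consistency against smooth alternatives. Theorem \ref{T4} concerns the size.
It shows that Theorem 3 of \cite{KK} needs an additional condition, and gives
the exact condition when $g$ is a positive integrable scalar function.

The mechanism is the following. At the point $t$ the transformation subtracts
the least squares fit by $h$ on $[t,1]$. If $N$ decreases quickly, this fit
depends only on a short interval to the right of $t$. For a suitable $h$ it is
then a local average, which removes every slowly varying signal.

\section{Assumptions and Preliminaries}

We test the hypothesis that the stationary process $X$ satisfies
\begin{equation}
\label{model}
{\rm d}X_s=S(\vt,X_s)\dd s+{\rm d}W_s,\qquad
S(\vt,x)=-x+\langle\vt,g(x)\rangle ,
\end{equation}
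where $\vt$ belongs to the open unit ball $\Theta\subset\RR^d$. The likelihood
is maximized over the closure of $\Theta$. Put $f(x)=\pi^{-1/2}e^{-x^2}$ and
let $F$ be its distribution function. The invariant density of \eqref{model}
is $p_\vt f$, where $p_\vt(x)$ is proportional to
$\exp\{2\int_0^x\langle\vt,g(y)\rangle\dd y\}$. Introduce
\begin{align*}
\NN(\vt,y)&=\int_y^\infty g(z)g(z)^*\dd F(\vt,z),\qquad
Q(\vt,x)=\int_{-\infty}^x\NN(\vt,y)^{-1}g(y)\dd F(\vt,y),\\
\bar Q(x)&=\int_{-\infty}^x\left|\NN(0,y)^{-1}\right|\,|g(y)|\dd F(y),
\end{align*}
where $|\cdot|$ is the Euclidean or the operator norm. We use two conditions.

\medskip
${\cal G}_1$. {\it The function $g$ is infinitely differentiable and
integrable on $\RR$, the functions $g$ and $g'$ are bounded, $\NN(0,y)$ is
positive definite for every $y$, and $|g|\bar Q\in L_2(F)$.}

${\cal G}_2$. {\it Condition ${\cal G}_1$ holds and $\bar Q\in L_2(F)$.}
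\medskip

Under ${\cal G}_1$ the functions $p_\vt$ are bounded away from $0$ and
$\infty$ uniformly in $\vt$. Hence the model satisfies the conditions
${\cal ES}$, ${\cal A}_0$, ${\cal R}_1$ of \cite{KK}. It also satisfies their
condition ${\cal R}_2$, understood as positive definiteness of $\NN(\vt,y)$,
uniformly in $\vt$, for each $y$.

The statistic of the linear example in \cite{KK}, written for the trend
\eqref{model}, is
\begin{align*}
B_T(x)&=\xi_T(x)+\int_{-\infty}^xg(y)^*\NN(\hv,y)^{-1}A_T(y)\dd F(\hv,y),\\
A_T(y)&=\frac1{\sqrt T}\int_0^Tg(X_s)\1_{\{X_s<y\}}
\left[{\rm d}X_s-S(\hv,X_s)\dd s\right].
\end{align*}
The statistic $V_T$ of their Theorem 3 is obtained by applying the It\^o
formula to the second term of $B_T$ and omitting the boundary term. Thus
\begin{equation}
\label{V}
V_T(x)=B_T(x)-\frac1{\sqrt T}\int_{X_0}^{X_T}
\left\langle g(y),Q(\hv,x)-Q(\hv,x\wedge y)\right\rangle\dd y .
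\end{equation}
We refer throughout to the arXiv version of \cite{KK}. Several formulas there
evaluate the inverse matrix at the upper limit of the outer integral. The
derivation of their Theorem 2 and their linear example use the integration
variable, as in \eqref{L}. We regard the first form as a misprint and use the
second.

We identify functions on $\RR$ with functions on $[0,1]$ through $t=F(x)$. The
norm and the scalar product of $L_2(F)=L_2[0,1]$ are $\|\cdot\|$ and
$(\cdot,\cdot)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the $L_1$ and
uniform norms. We write
$$
e_s=\1_{[0,s]},\qquad Ja(t)=\int_0^ta(s)\dd s,\qquad w(a)=\int_0^1a\dd w .
$$
Fix $\varepsilon\in(0,1)$, let $\Pb(\|w\|^2>c_\varepsilon)=\varepsilon$, and
put $\beta(m)=\Pb(\|w+m\|^2>c_\varepsilon)$ for $m\in L_2$. Then
$\beta(m)\to\varepsilon$ as $\|m\|\to0$ and $\beta(m)\to1$ as
$\|m\|\to\infty$. The ADF test is
$$
\hat\psi_T=\1_{\{\delta_T>c_\varepsilon\}},\qquad
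\delta_T=\int_{-\infty}^\infty B_T(x)^2\dd F(\hv,x).
$$
The tests $\tilde\psi_T$ and $\psi_T^0$ are defined in the same way with $V_T$
and $\xi_T$, respectively, in place of $B_T$. Under ${\cal G}_2$, formula
\eqref{V} gives
\begin{equation}
\label{VB}
\|V_T-B_T\|\le CT^{-1/2}\|\bar Q\|\longrightarrow0 .
\end{equation}
For a bounded function $a$, the {\it local alternative} ${\cal H}_a$ is the
stationary diffusion with the trend $-x+a(x)/\sqrt T$. Its expectation is
$\Ex_a$.

Call $h\in L_2([0,1];\RR^d)$ a {\it score} if $N_h(t)=\int_t^1hh^*\dd s$ is
positive definite for all $t<1$. Let $P_h$ be the orthogonal projection onto
the span of its components, and put
\begin{align*}
K_ha(t)&=a(t)-h(t)^*N_h(t)^{-1}\int_t^1h(s)a(s)\dd s,\\
\lambda(t)&=h(t)^*N_h(t)^{-1}h(t)=-\left(\ln\det N_h(t)\right)',\\
\Lambda(h)&=\int_0^{1/2}\lambda(t)\dd t=\ln\frac{\det N_h(0)}{\det N_h(1/2)},
\qquad \omega(h)=\sup_t\|P_he_t\| .
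\end{align*}
We omit the index $h$ when it is clear. Since $U(t)=w(t)-w(Pe_t)$, the number
$\omega(h)$ measures the effect of the estimation on the untransformed
process.

Part (i) of the next lemma is Khmaladze's isometry. Part (iii) is the usual
rule for adding a regressor, applied to recursive residuals \cite{BDE}.

\begin{lemma}
\label{L1}
Let $h$ be a score.

{\rm(i)} $K^*K=I-P$ and $KK^*=I$.

{\rm(ii)} $|Ka(t)-a(t)|^2\le\lambda(t)\int_t^1a^2\dd s$.

{\rm(iii)} If $k$ is a scalar score, then $h^+=(h,K_h^*k)$ is a score, and
$$
K_{h^+}=K_kK_h,\quad \Lambda(h^+)=\Lambda(h)+\Lambda(k),\quad
\|P_{h^+}a\|^2=\|P_ha\|^2+\|P_kK_ha\|^2 .
$$

{\rm(iv)} Let scores $h_m$ converge in measure to $\bar h$. Let
$N_{h_m}(t)\to\bar N(t)$ for every $t$, where $\bar N(t)$ is positive definite
for $t<1$. Put
\begin{equation}
\label{Kbar}
\bar Ka(t)=a(t)-\bar h(t)^*\bar N(t)^{-1}\int_t^1\bar ha\dd s .
\end{equation}
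Then, uniformly for $a$ in compact subsets of $L_2$,
$$
\|K_{h_m}a-\bar Ka\|_1\to0,\qquad
\|P_{h_m}a\|^2\to(\bar h,a)^*\bar N(0)^{-1}(\bar h,a).
$$
\end{lemma}
{\bf Proof.} Put $v(t)=\int_t^1ha\dd s$. Then $v^*N^{-1}v$ is the squared norm
of the projection of $a$ onto the span of $h$ in $L_2[t,1]$, so it is at most
$\int_t^1a^2\dd s$. The Cauchy--Schwarz inequality gives (ii). Further,
$(v^*N^{-1}v)'=(Ka)^2-a^2$, and therefore
\begin{equation}
\label{res}
\int_t^1(Ka)^2\dd s=\int_t^1a^2\dd s-v(t)^*N(t)^{-1}v(t).
\end{equation}
For $t=0$ this says that $K^*K=I-P$. The adjoint is
$K^*b(s)=b(s)-h(s)^*\int_0^sN^{-1}hb\dd t$. On each $[0,\tau]$, $\tau<1$, the
equation $K^*b=0$ is a Volterra equation with a square integrable kernel.
Hence $K^*$ is injective, the partial isometry $K$ is onto, and $KK^*=I$.

The value $K_ha(t)$ is the residual, at the point $t$, of the regression of
$a$ on $h$ over $[t,1]$. By \eqref{res} and polarization, the scalar product
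of the residuals of $a$ and $K_h^*k$ is $\int_t^1kK_ha\dd s$, and the squared
norm of the second residual is $N_k(t)$. Regressing the first residual on the
second gives $K_{h^+}=K_kK_h$. The Schur complement formula gives
$\det N_{h^+}=N_k\det N_h$. The last identity in (iii) follows from (i).

In (iv) the sequence $h_m$ is bounded in $L_2$, so it also converges weakly to
$\bar h$. Therefore $K_{h_m}a\to\bar Ka$ in measure. As
$\|K_{h_m}a\|\le\|a\|$, the convergence holds in $L_1$. The second limit
follows from the weak convergence. Both limits are uniform on compact sets
because the operators are contractions. \eop

By (i), $\tilde w(t)=L[U](t)=w(K^*e_t)$ is a Wiener process and
$U(t)=\tilde w(Ke_t)$. The function $Ke_t$ vanishes on $(t,1]$. Together with
\eqref{L} this shows that $U$ and $\tilde w$ generate the same filtration.
Note also that for $d=1$ the last requirement in ${\cal G}_1$ holds
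automatically, because $|g|\bar Q=1-K_{|g|}^*1$.

\begin{lemma}
\label{L2}
The functions satisfying ${\cal G}_2$ are dense in $L_2(F;\RR^d)$. For $d=1$
the positive ones are dense in the set of nonnegative functions.
\end{lemma}
{\bf Proof.} Take $g=g_0+c\,(v,v^2,\ldots,v^d)^*$, where $g_0$ is smooth with
compact support, $v(x)=(1+x^2)^{-1}$ and $c>0$ is small. A polynomial of
degree at most $d$ with a unit vector of coefficients has squared $L_2$ norm
at least $c_d\,l^{2d+1}$ on any subinterval of $[0,1]$ of length $l$. For
large $y$, the function $v$ maps $[y,y+1/y]$ onto an interval of length at
least $y^{-4}$, and on $[y,y+1/y]$ we have $|v'|\le1$ and $f\ge e^{-3}f(y)$.
Hence $|\NN(0,y)^{-1}|\le Cy^{8d+4}/f(y)$ for large $y$, and $\bar Q$ has
polynomial growth. \eop

We now obtain the limits of the statistics on the whole line. Part (i) below
covers the hypothesis $\vt=0$ and also the noncontiguous alternatives of
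Theorem \ref{T3}.

\begin{proposition}
\label{P}
Let $g$ satisfy ${\cal G}_1$, and put $K=K_g$, $P=P_g$.

{\rm(i)} Let $X$ be stationary with the trend $-x+b_T(x)$ and the invariant
density $r_Tf$. Put $a_T=\sqrt T\,b_Tr_T$ and suppose that
$$
\|b_T\|_\infty+\|r_T-1\|_\infty+\|Ka_T\|_1+|(g,a_T)|\longrightarrow0 .
$$
Then $\sqrt T\hv$ is bounded in probability and $B_T\Longrightarrow w$ in
$L_2$.

{\rm(ii)} Under ${\cal H}_a$ we have $B_T\Longrightarrow w+JKa$ and
$\xi_T\Longrightarrow U^a=U+J(a-Pa)$ in $L_2$. In particular,
$\Ex_a\hat\psi_T\to\beta(JKa)$.
\end{proposition}
{\bf Proof.} (i) For $u\in L_2$ put
$$
M_T(u)=\frac1{\sqrt T}\int_0^Tu(X_s)\dd W_s,\qquad
D_T(u)=\frac1{\sqrt T}\int_0^T\left[u(X_s)-(u,r_T)\right]\dd s .
$$
The process $X$ is reversible. By the Gaussian Poincar\'e inequality its
spectral gap is at least $\inf r_T/\sup r_T$. Hence, for large $T$,
\begin{equation}
\label{var}
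\Ex|M_T(u)|^2+\Ex|D_T(u)|^2\le C\|u\|^2 .
\end{equation}
By truncation, $T^{-1}\int_0^Tu(X_s)\dd s\to\int u\dd F$ in probability for
every $u\in L_1$. The martingale central limit theorem now gives
$M_T(u)\Longrightarrow w(u)$, jointly for any finite set of $u\in L_2$.

The maximizer of the likelihood over $\RR^d$, multiplied by $\sqrt T$, is
\begin{equation}
\label{mle}
\left(\frac1T\int_0^Tg(X_s)g(X_s)^*\dd s\right)^{-1}
\left[M_T(g)+D_T(gb_T)+(g,a_T)\right],
\end{equation}
which is bounded in probability. So, with probability tending to one, this
maximizer is $\hv$ and $A_T(\infty)=0$. Put
$$
\varphi_{\vt,x}(z)=\1_{\{z<x\}}-\langle g(z),Q(\vt,x\wedge z)\rangle .
$$
Replacing $A_T(y)$ by $A_T(y)-A_T(\infty)$ and using the Fubini theorem, we get
\begin{align}
B_T(x)&=Y_T(\hv,x)+(\varphi_{\hv,x},a_T)
-\sqrt T\left(\varphi_{\hv,x},\langle\hv,g\rangle r_T\right),\label{dec}\\
Y_T(\vt,x)&=M_T(\varphi_{\vt,x})
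+D_T\left(\varphi_{\vt,x}\,(b_T-\langle\vt,g\rangle)\right).\nonumber
\end{align}
Here $M_T(\varphi_{\vt,x})$ is defined simultaneously for all $\vt$ by
integrating the variables $M_T(g\1_{[y,\infty)})$ with respect to $y$.

For complex $\vt$ in a small polydisc about $0$, the function $p_\vt$ is
analytic in $\vt$ and $|p_\vt-1|\le1/2$. The Hermitian part of $\NN(\vt,y)$ is
then at least $\NN(0,y)/2$, so $|\NN(\vt,y)^{-1}|\le2|\NN(0,y)^{-1}|$ and
$$
|\varphi_{\vt,x}|\le1+3|g|\bar Q\in L_2 .
$$
Thus $\varphi_{\vt,x}$ and $Y_T(\vt,x)$ are analytic in $\vt$, and
$\Ex|Y_T(\vt,x)|^2\le C$ by \eqref{var}. The Cauchy formula gives, on a
smaller polydisc and uniformly in $x$,
$$
\|\varphi_{\vt,x}-\varphi_{0,x}\|\le C|\vt|,\qquad
\Ex\sup_\vt\frac{|Y_T(\vt,x)-Y_T(0,x)|^2}{|\vt|^2}\le C .
$$
We also have $\Ex|D_T(\varphi_{0,x}b_T)|^2\le C\|b_T\|_\infty^2$ and
$\varphi_{0,x}=K^*e_t$ with $t=F(x)$. So the first term in \eqref{dec} differs
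from $M_T(K^*e_t)$ by a function whose $L_2$ norm tends to zero in probability.

The second term is at most $\|Ka_T\|_1+C\sqrt T|\hv|\,\|b_T\|_\infty$ in
absolute value. For real $\vt$ the Fubini theorem gives
$(\varphi_{\vt,x},gp_\vt)=0$, so the third term is at most
$C\sqrt T|\hv|\,\|r_T-p_{\hv}\|_\infty$. Both bounds tend to zero in
probability.

The covariance operator of the process $t\mapsto M_T(K^*e_t)$ in $L_2$ is at
most $\sup r_T$ times that of $w$. These processes are therefore tight, and
they converge to the Wiener process $w(K^*e_t)$.

(ii) Under the hypothesis $\vt=0$ we have just shown that
$B_T=M_T(K^*e_t)+o(1)$ in $L_2$, in probability. From \eqref{mle} and the law
of large numbers we also get $\xi_T=M_T(e_t-Pe_t)+o(1)$. The log-likelihood
ratio of ${\cal H}_a$ is $M_T(a)-\|a\|^2/2+o(1)$, because the ratio of the
initial densities tends to $1$. Le Cam's third lemma gives the two limits.
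Finally, $p_{\hv}\to1$ uniformly, in probability. \eop

The same proof, with $F(\vt,\cdot)$ in place of $F$, shows that $\hat\psi_T$
has limit size $\varepsilon$ at every $\vt\in\Theta$.

\section{Main Results}

A {\it martingale transformation} is a measurable map ${\cal L}$ of
trajectories such that ${\cal L}[U]$ is a standard Wiener process and a
martingale in the filtration of $U$. It may be nonlinear, and it may be chosen
with knowledge of the alternative. The map \eqref{L} is an example.

\begin{theorem}
\label{T1}
Let ${\cal A}$ be a set of bounded functions which is compact in $L_2(F)$, and
let $\eta>0$. There is a positive scalar function $g$ satisfying ${\cal G}_2$
such that, for all $a\in{\cal A}$:

{\rm(i)} $\lim_T\Ex_a\hat\psi_T=\lim_T\Ex_a\tilde\psi_T\le\varepsilon+\eta$;

{\rm(ii)} $|\lim_T\Ex_a\psi_T^0-\beta(Ja)|\le\eta$;

{\rm(iii)} for every martingale transformation ${\cal L}$, the process
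${\cal L}[U^a]$ differs from a standard Wiener process by at most $\eta$ in
the uniform norm.
\end{theorem}
Here $\beta(Ja)$ is the limit power of the untransformed test when the
parameter is known. For example, ${\cal A}$ can consist of all functions with
absolute value and total variation at most $r$, however large $r$ is. Taking
$a=0$ in (ii) shows that $\psi^0_T$ has almost the correct size at $\vt=0$.

\medskip\noindent
{\bf Proof.} {\it Step 1. Relaxation.} Call $(\bar h,\bar N)$ a {\it relaxed
pair} if $\bar h\ge0$ is continuous on $[0,1]$ and
$$
\bar N(t)=\int_t^1(\bar h^2+\gamma^2)\dd s>0\quad\mbox{for }t<1,
$$
where $\gamma\ge0$ is bounded and piecewise continuous. Let $\kappa_m$ equal
$\sqrt m$ on the intervals $[j/m-m^{-2},j/m]$, $j=1,\ldots,m$, and zero
elsewhere. Then $\|\kappa_m\|_1\to0$, while the measures $\kappa_m^2\dd t$
converge weakly to the Lebesgue measure. Hence the nonnegative scores
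\begin{equation}
\label{hm}
h_m=\bar h+\gamma\kappa_m
\end{equation}
satisfy the assumptions of Lemma \ref{L1}(iv). Their transformations converge
to the operator \eqref{Kbar}, and in particular $\|\bar Ka\|_1\le\|a\|$.

{\it Step 2. A local average.} For an integer $n\ge2$ take
\begin{equation}
\label{pair1}
\bar h(t)=(1-t)^{n-1},\qquad \bar N(t)=n^{-1}(1-t)^{2n-1}.
\end{equation}
This is a relaxed pair, since $-\bar N'=(2-1/n)\bar h^2$. Its operator is
$$
\bar K_na(t)=a(t)-\frac n{(1-t)^n}\int_t^1(1-s)^{n-1}a(s)\dd s .
$$
Consequently
\begin{equation}
\label{step}
\bar K_ne_s(t)=\left(\frac{1-s}{1-t}\right)^n\1_{\{t<s\}}
\le e^{-n(s-t)}\1_{\{t<s\}},\qquad \|\bar K_ne_s\|_1\le\frac1n .
\end{equation}
We also have $(\bar h,e_s)^2/\bar N(0)\le1/n$. The functions $e_s$ span a
dense subspace, so $\|\bar K_na\|_1\to0$ uniformly on ${\cal A}$.

Fix $\eta'>0$. Choose a large $n$, then a large $m$ in \eqref{hm}, and then
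approximate $h_m$ in $L_2$ by Lemma \ref{L2}. Lemma \ref{L1}(iv) applies to
both approximations. We obtain a positive $g$ satisfying ${\cal G}_2$ with
\begin{equation}
\label{small}
\sup_{a\in{\cal A}}\|K_ga\|_1<\eta',\qquad \omega(g)<\eta' .
\end{equation}

{\it Step 3. Conclusions.} Since $\|JKa\|\le\|Ka\|_1$, statement (i) follows
from Proposition \ref{P} and \eqref{VB} if $\eta'$ is small. Next,
$$
w(t)+Ja(t)-U^a(t)=w(Pe_t)+(a,Pe_t),
$$
so $\Ex\|w+Ja-U^a\|^2\le\omega(g)^2(1+\|a\|^2)$. The laws of $\|w+Ja\|$,
$a\in{\cal A}$, have no atoms and form a compact family. This gives (ii) for
small $\eta'$.

The filtration of $U$ is generated by $\tilde w=L[U]$. By the martingale
representation theorem, ${\cal L}[U](t)=\int_0^t\kappa\dd\tilde w$ with a
predictable process $\kappa$. The quadratic variation is $t$, so $|\kappa|=1$.
The law of $U^a$ is equivalent to that of $U$, hence the representation
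remains valid under the alternative. Under the alternative $\tilde w-JKa$ is a
Wiener process of the same filtration, and
$$
\int_0^t\kappa\dd\tilde w
=\int_0^t\kappa\dd(\tilde w-JKa)+\int_0^t\kappa\,Ka\dd s .
$$
The first term is a Wiener process by L\'evy's theorem. The second is bounded
by $\|Ka\|_1$. This proves (iii). \eop

We now measure the loss. Let ${\cal M}$ be the set of nonincreasing functions
with values in $[0,1]$. It is compact in $L_2$, and its elements are mixtures
of the threshold alternatives $e_s$. Put
$$
\Gamma(h)=\sup_{a\in{\cal M}}\|JK_ha\|=\sup_{0\le s\le1}\|JK_he_s\| .
$$
If $r\Gamma(h)$ is small, the limit power $\beta(rJKa)$ is close to
$\varepsilon$ for all $a\in{\cal M}$. If $r\Gamma(h)$ is large, it is close to
$1$ for some $a\in{\cal M}$. The perturbation of the trend is $ra/\sqrt T$, so
the required observation time is proportional to $\Gamma(h)^{-2}$.

\begin{theorem}
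\label{T2}
{\rm(i)} Let $h$ be any score of any dimension, let $0<\nu<1/2$, and put
$u=\nu/(1+8\Lambda(h))$. For all $s\in[0,1/2]$ outside a set of measure at
most $\nu$,
$$
\|JKe_s\|\ge\frac{u^{3/2}}7,\qquad \|JKe_s\|_\infty\ge\frac{3u}8 .
$$

{\rm(ii)} For every scalar score,
$\Gamma(h)\ge\left[96\,(1+8\Lambda(h))\right]^{-1}$.

{\rm(iii)} For all integers $d\ge1$ and $n\ge2$ there is an $\RR^d$-valued $g$
satisfying ${\cal G}_2$ with
$$
\Lambda(g)\le4n,\qquad \omega(g)\le3n^{-1/2},\qquad
\sup_{a\in{\cal M}}\|K_ga\|_1\le2/n .
$$
If $d\ge2$, there is also such a $g$ with the last inequality replaced by
$\Gamma(g)\le3n^{-3/2}$.

Consequently, for $\Lambda\ge8$ and up to absolute constants,
$$
\inf\left\{\Gamma(h):\ \Lambda(h)\le\Lambda\right\}\asymp
\begin{cases}\Lambda^{-1},& d=1,\\ \Lambda^{-3/2},& d\ge2.\end{cases}
$$
The infimum may be taken over all $d$-dimensional scores or only over those
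satisfying ${\cal G}_2$. With the uniform norm in the definition of $\Gamma$,
the order is $\Lambda^{-1}$ for every $d$.
\end{theorem}
{\bf Proof.} Write $C(s,t)=JKe_s(t)$ and $c(s)=C(s,s)$.

{\it Step 1. Proof of (i).} Call $s\in[u,1/2]$ {\it good} if
$\int_{s-u}^s\lambda\dd t\le1/8$. By the Fubini theorem and the Markov
inequality, the other points of $[0,1/2]$ have measure at most
$u+8u\Lambda(h)=\nu$. For good $s$ and $s-u\le t\le s$, Lemma \ref{L1}(ii)
gives
\begin{equation}
\label{lin}
|c(s)-C(s,t)-(s-t)|\le\int_t^s\sqrt{\lambda(v)(s-v)}\dd v\le\frac{s-t}4 .
\end{equation}
Taking $t=s-u$ gives the bound for the uniform norm. In $L_2[s-u,s]$ the
distance of the function $s-t$ from the constants is $u^{3/2}/(2\sqrt3)$, and
the norm of $(s-t)/4$ is half of this. Hence
$\|C(s,\cdot)\|\ge u^{3/2}/(4\sqrt3)\ge u^{3/2}/7$.

{\it Step 2. Proof of (ii).} Take $\nu=1/4$. We have to show that
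$\Gamma\ge u/24$, so we may suppose that $\Gamma\le u/12$. For $t\ge s$ we
have $C(s,t)=c(s)$, and therefore $|c(s)|\le\sqrt2\,\Gamma$ for $s\le1/2$. Put
$q(t)=\int_0^th/N\dd v$. For $t\le s$ the definition of $K$ gives
\begin{equation}
\label{rank}
c(t)-C(s,t)=q(t)\int_t^sh\dd v .
\end{equation}
Let $s$ be good, $t=s-u$ and $H=\int_t^sh\dd v$. By \eqref{lin} and
\eqref{rank},
$$
q(t)H\ge\frac{3u}4-2\sqrt2\,\Gamma\ge\frac u2 .
$$
Since $N'=-h^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
|q(s)-q(t)|\,|H|&\le u\left(\int_t^s\frac{h^2}{N^2}\dd v
\int_t^sh^2\dd v\right)^{1/2}\\
&=u\,\frac{N(t)-N(s)}{\sqrt{N(t)N(s)}}\le2u\sinh\frac1{16}\le\frac u4 .
\end{align*}
It follows that $0<q(t)/q(s)\le2$. Now put
$E(v)=c(v)-C(1,v)=q(v)\int_v^1h\dd z$. Then
$$
E(t)-\frac{q(t)}{q(s)}E(s)=q(t)H\ge\frac u2 .
$$
Thus $|E(s-u)|+2|E(s)|\ge u/2$ on the good set, whose measure is at least
$1/4$. Hence the norm of $E$ in $L_2[0,1/2]$ is at least $u/12$. By the
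definition of $E$ this norm is at most $2\Gamma$, and (ii) follows.

{\it Step 3. The first example in (iii).} Let $h_m$ be the scores \eqref{hm}
of the pair \eqref{pair1}. Then $\Lambda(h_m)\to(2n-1)\ln2$, and by Step 2 of
the preceding proof
$$
\limsup_m\omega(h_m)^2\le\frac1n,\qquad
\limsup_m\sup_{a\in{\cal M}}\|K_{h_m}a\|_1\le\frac1n .
$$
So the three inequalities hold strictly for a scalar score.

{\it Step 4. The second example.} We add a second component, chosen so that
the integrated shift returns almost to zero. The function
$$
\chi(t)=(t+n^{-2})(1-t)^{-n}
$$
is increasing and convex. Therefore $\bar k=1/\chi$ and
$\bar N=1/(\chi\chi')$ form a relaxed pair, because
$$
-\bar N'=\frac1{\chi^2}+\frac{\chi''}{\chi\,\chi'^2}\ge\bar k^2
$$
and all these functions tend to zero at $t=1$. The operator of this pair is
$$
\bar Kb=b-\chi'\int_t^1\frac b\chi\dd v=-Z_b',\qquad
Z_b(t)=\chi(t)\int_t^1\frac b\chi\dd v .
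$$
Thus $J\bar Kb=Z_b(0)-Z_b$, and $\|Z_b\|_\infty\le\|b\|_1$. For
$b=\bar K_ne_s$, formula \eqref{step} shows that $Z_b(t)=0$ for $t\ge s$, and
for $t<s$
$$
0\le Z_b(t)=\left(\frac{1-s}{1-t}\right)^n(t+n^{-2})
\ln\frac{s+n^{-2}}{t+n^{-2}}\le(s-t)e^{-n(s-t)} .
$$
Hence $\|Z_b\|\le n^{-3/2}/2$ and $Z_b(0)\le n^{-2}\ln(1+n^2)\le2n^{-3/2}$.
This gives
\begin{equation}
\label{two}
\sup_s\|J\bar K\bar K_ne_s\|\le\tfrac52\,n^{-3/2}.
\end{equation}
We have $\chi(0)=n^{-2}$, $1\le\chi'(0)\le3/2$, $\chi(1/2)\le2^n$ and
$\chi'(1/2)\le n2^{n+1}$. Therefore, for the same $b$,
$$
\frac{\bar N(0)}{\bar N(1/2)}\le n^32^{2n+1},\qquad
\frac{(\bar k,b)^2}{\bar N(0)}=Z_b(0)^2\,\frac{\chi'(0)}{\chi(0)}\le\frac6n .
$$
Let $k_l$ be the scores \eqref{hm} of this pair, and consider
$h^+=(h_m,K_{h_m}^*k_l)$. Apply Lemma \ref{L1}(iii) and (iv), letting first
$l\to\infty$ and then $m\to\infty$. The second passage to the limit is allowed
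because $J\bar Kb$ and $(\bar k,b)$ are continuous in $b\in L_1$. In this
iterated limit, $\Gamma(h^+)$ is bounded by \eqref{two}, $\omega(h^+)^2$ by
$7/n$, and $\Lambda(h^+)$ by $4n\ln2+3\ln n<4n$. So the required inequalities
hold strictly for a two-dimensional score.

{\it Step 5. Higher dimensions and smoothing.} The relaxed pair $\bar k=0$,
$\bar N(t)=\min(1,2-2t)$ has $\bar K=I$. Adding one of its scores \eqref{hm}
by Lemma \ref{L1}(iii) raises the dimension by one and changes the quantities
in (iii) arbitrarily little. Finally, Lemmas \ref{L2} and \ref{L1}(iv) allow
us to replace the score by a function satisfying ${\cal G}_2$. This proves
(iii). The last assertions follow by taking $n=\lfloor\Lambda/4\rfloor$ and
using $\|JKa\|\le\|JKa\|_\infty\le\|Ka\|_1$. \eop

In Theorems \ref{T1} and \ref{T2} the alternatives are at distance of order
$T^{-1/2}$. In the next theorem the model is fixed and the distance tends to
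zero as slowly as we wish.

\begin{theorem}
\label{T3}
Let $\rho_T\to0$. There are a positive scalar function $g$ satisfying
${\cal G}_1$ and trends $S_T(x)=-x+b_T(x)$ with the following properties. The
functions $b_T$ are smooth, have compact supports, and tend to zero uniformly
together with each of their derivatives. For all large $T$,
$$
\inf_{\vt\in\Theta}\|S_T-S(\vt,\cdot)\|\ge\rho_T .
$$
For the stationary diffusions with the trends $S_T$ we have
$\Ex\,\hat\psi_T\to\varepsilon$ and $\Ex\,\psi_T^0\to1$.
\end{theorem}
{\bf Proof.} {\it Step 1. The alternatives.} For $k\ge1$ choose a smooth
$u_k\not\equiv0$ with compact support in $(k,k+1)$ and $\int u_k\dd F=0$. Put
$$
b^k=\frac{u_k'}{2(1+u_k)},\qquad a^k=b^k(1+u_k)=\frac{u_k'}2 .
$$
We take $u_k$ so small that $u_k$, $b^k$ and the first $k$ derivatives of
$b^k$ are bounded by $1/(k+1)$. The trend $-x+b^k(x)$ has the invariant
density $(1+u_k)f$. Choose $T_k\uparrow\infty$ such that
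$$
\sqrt{T_k}\,\|Ja^k\|\ge k,\qquad
\rho_T\le\|b^k\|/2\quad\mbox{for all }T\ge T_k .
$$
Put $b_T=b^k$ for $T_k\le T<T_{k+1}$, and $\eta_k=1/(k\sqrt{T_{k+1}})$. None
of these choices depends on $g$.

{\it Step 2. The model.} We construct $g$ such that
\begin{equation}
\label{goal}
\|K_ga^k\|_1+|(g,a^k)|\le\eta_k\qquad\mbox{for all }k .
\end{equation}
The functions used on the way vanish to the right of some point $x_1$. For
them we apply $K$ only to functions supported to the left of $x_1$, and use
Lemma \ref{L1} on $[0,F(x_1)]$ in place of $[0,1]$.

Apply Steps 1 and 2 of the proof of Theorem \ref{T1} to the interval
$[F(k-1),F(k+1)]$ and the single function $a^k$. After an $L_2$ approximation
we obtain a smooth $g_k$, positive on $(k-1,k+1)$ and zero elsewhere, with
$\|K_{g_k}a^k\|_1<\eta_k$. Let $g_0$ be a Schwartz function which is positive
on $(-\infty,1)$ and zero elsewhere. Put
$$
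G_k=g_0+c_1g_1+\ldots+c_kg_k ,
$$
where the numbers $c_k>0$ are chosen inductively so that $G_k$ satisfies the
first $k$ inequalities \eqref{goal} strictly.

This is possible for the following reasons. The function $G_{k-1}$ is positive
exactly on $(-\infty,k)$. On $[k,\infty)$ we have $G_k=c_kg_k$, so
$K_{G_k}a^k=K_{g_k}a^k$ there. For $x<k$,
$$
K_{G_k}a^k(x)=-\frac{c_k\,G_k(x)\,(g_k,a^k)}{\int_x^\infty G_k^2\dd F}
\longrightarrow0\qquad\mbox{as }c_k\to0 .
$$
These functions are bounded in $L_2$, so they tend to zero in $L_1$ on
$(-\infty,k)$. Also $(G_k,a^k)=c_k(g_k,a^k)\to0$. Hence the $k$-th inequality
holds strictly for small $c_k$.

For fixed $j$, the left side of the $j$-th inequality is continuous in the
uniform norm on the set of bounded functions $g\ge G_j$. Indeed, $K_ga^j$
vanishes to the right of the support of $a^j$, and elsewhere its denominator
is bounded away from zero. So the earlier inequalities are preserved when
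$c_k$ is small.

We also require that $c_kg_k$ and its first $k$ derivatives be bounded by
$2^{-k}\|g_0\|$. Then $g=\lim G_k$ is positive and satisfies ${\cal G}_1$, and
\eqref{goal} holds by the same continuity.

{\it Step 3. Conclusions.} We have
$\|g\1_{[1,\infty)}\|\le\|g_0\|\le\|g\1_{(-\infty,1)}\|$. As $b^k$ is
supported in $[1,\infty)$, its distance from the line spanned by $g$ is at
least $\|b^k\|/\sqrt2$. This gives the required separation.

By \eqref{goal}, the function $a_T=\sqrt Ta^k$ satisfies
$\|Ka_T\|_1+|(g,a_T)|\le1/k$ for $T_k\le T<T_{k+1}$. Proposition \ref{P}(i)
yields $\Ex\,\hat\psi_T\to\varepsilon$. Finally, with $t=F(x)$,
$$
\xi_T(x)=M_T(e_t)+D_T(e_tb_T)
-\frac{\hv}{\sqrt T}\int_0^Tg(X_s)\1_{\{X_s<x\}}\dd s+\sqrt T\,Ja^k(t).
$$
The first three terms are bounded in probability in $L_2$, and the norm of the
last one is at least $k$. Hence $\Ex\,\psi_T^0\to1$. \eop

A rapidly decreasing score has one more effect. The boundary term in \eqref{V}
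is negligible for each fixed $x$, but it need not be negligible in $L_2$.

\begin{theorem}
\label{T4}
Let $d=1$, let $g>0$ satisfy ${\cal G}_1$, and let the hypothesis hold with
$\vt=0$. Then
$$
\lim_{T\to\infty}\Ex\,\tilde\psi_T=
\begin{cases}
\varepsilon,&\mbox{if }\int_{-\infty}^\infty Q(0,x)^2\dd F(x)<\infty,\\
1,&\mbox{otherwise.}
\end{cases}
$$
In the second case the statistic of $\tilde\psi_T$ is infinite with
probability tending to one.
\end{theorem}
{\bf Proof.} Here $\bar Q=Q(0,\cdot)$, so the first case follows from
\eqref{VB} and Proposition \ref{P}. Since $g>0$ and $p_\vt$ is bounded away
from $0$ and $\infty$, so is the ratio $Q(\vt,x)/Q(0,x)$. In the second case,
therefore, $Q(\hv,\cdot)\notin L_2$. For $x>\max(X_0,X_T)$ the integral in
\eqref{V} equals
$$
Q(\hv,x)\int_{X_0}^{X_T}g(y)\dd y-\int_{X_0}^{X_T}g(y)Q(\hv,y)\dd y .
$$
The coefficient of $Q(\hv,x)$ is almost surely nonzero, because $g>0$ and
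$X_T\ne X_0$. So $V_T-B_T\notin L_2$ almost surely. By Proposition \ref{P},
$B_T\in L_2$ with probability tending to one. \eop

\noindent
{\bf Example.} {\it Gaussian perturbation.} Let $\alpha>0$ and
$$
{\rm d}X_s=\left(-X_s+\vt\,e^{-\alpha X_s^2}\right){\rm d}s+{\rm d}W_s .
$$
As $y\to\infty$, we have
$g(y)f(y)/\NN(0,y)\sim2(2\alpha+1)\,y\,e^{\alpha y^2}$. Hence
$Q(0,x)\sim(2+1/\alpha)\,e^{\alpha x^2}$ as $x\to\infty$. The limit size of
$\tilde\psi_T$ at $\vt=0$ is $\varepsilon$ for $\alpha<1/2$ and $1$ for
$\alpha\ge1/2$. The conditions of \cite{KK} hold for every $\alpha$, so their
Theorem 3 fails for $\alpha\ge1/2$. The test $\hat\psi_T$, which keeps the
boundary term, has the correct limit size for every $\alpha$.

\section{Discussion}

The nondegeneracy of $N(t)$ is enough for the transformation \eqref{L} to
exist. Theorem \ref{T2} shows what a quantitative form of this condition adds.
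The guaranteed shift decreases only as a power of the logarithm of
$\det N(0)/\det N(1/2)$, and the guarantee does not depend on the number of
parameters. The number $\Lambda$ can be computed from the model before the
test is used. Our examples are worst cases, and we do not claim a comparable
loss in standard models.

The narrow peaks in \eqref{hm} serve to obtain the exact orders. The
qualitative effect in the limit problem also occurs for monotone scores.
Divide $[0,1]$ into $n$ equal cells and let $h=\varrho^j$ on the $j$-th cell.
As $\varrho\to0$, the function $K_ha$ converges in $L_1$ to $a(t)$ minus the
mean of $a$ between $t$ and the right end of its cell. For continuous $a$ this
difference tends to zero as $n\to\infty$. Thus one parameter acts like $n$
separate parameters.

Theorem \ref{T1}(iii) and Theorem \ref{T2} are statements about the limit
problem. They do not use the diffusion structure, and the same limit problem
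arises for marked empirical processes in regression \cite{STZ}. Moreover, by
Lemma \ref{L1}(iii) and \eqref{small} applied to the compact set
$K_h{\cal A}$, any score $h$ can be extended by one component so that
$\|K_{h^+}a\|_1\le\eta$ on ${\cal A}$. With $h=1$ this gives the same effect
in the limit problem for i.i.d. observations with one estimated parameter.

The loss is due to the martingale property in a prescribed order of scanning,
here from left to right. It is not a necessary price of the ADF property. If
$w'$ is an independent Wiener process, then $U(t)+w'(Pe_t)$ is a Wiener
process under the hypothesis, and under ${\cal H}_a$ it has the same shift
$J(a-Pa)$ as $U$. This is the limit form of Durbin's random substitution
\cite{Dur}. Other orders of scanning, and the unitary transformations of
\cite{Kh16}, also lie outside the class covered by Theorem \ref{T1}.

\begin{thebibliography}{99}

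\bibitem{BDE} Brown, R.L., Durbin, J. and Evans, J.M. (1975) Techniques for
testing the constancy of regression relationships over time. {\it J. Roy.
Statist. Soc. B}, 37, 149--192.

\bibitem{Dar} Darling, D.A. (1955) The Cram\'er--Smirnov test in the
parametric case. {\it Ann. Math. Statist.}, 26, 1--20.

\bibitem{Dur} Durbin, J. (1961) Some methods of constructing exact tests.
{\it Biometrika}, 48, 41--55.

\bibitem{Esc} Escanciano, J.C. (2009) On the lack of power of omnibus
specification tests. {\it Econometric Theory}, 25, 162--194.

\bibitem{Jan} Janssen, A. (2000) Global power functions of goodness of fit
tests. {\it Ann. Statist.}, 28, 239--253.

\bibitem{Kh81} Khmaladze, E.V. (1981) Martingale approach in the theory of
goodness-of-fit tests. {\it Theory Probab. Appl.}, 26, 240--257.

\bibitem{Kh93} Khmaladze, E.V. (1993) Goodness of fit problem and scanning
innovation martingales. {\it Ann. Statist.}, 21, 798--829.

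\bibitem{Kh16} Khmaladze, E.V. (2016) Unitary transformations, empirical
processes and distribution free testing. {\it Bernoulli}, 22, 563--588.

\bibitem{KhK04} Khmaladze, E.V. and Koul, H.L. (2004) Martingale transforms
goodness-of-fit tests in regression models. {\it Ann. Statist.}, 32,
995--1034.

\bibitem{KhK09} Khmaladze, E.V. and Koul, H.L. (2009) Goodness-of-fit problem
for errors in nonparametric regression: distribution free approach. {\it Ann.
Statist.}, 37, 3165--3185.

\bibitem{KK} Kleptsyna, M. and Kutoyants, Yu.A. (2013) On asymptotically
distribution free tests with parametric hypothesis for ergodic diffusion
processes. arXiv:1305.3382.

\bibitem{KS} Koul, H.L. and Sakhanenko, L. (2005) Goodness-of-fit testing in
regression: a finite sample comparison of bootstrap methodology and Khmaladze
transformation. {\it Statist. Probab. Lett.}, 74, 290--302.

\bibitem{MS} Milbrodt, H. and Strasser, H. (1990) On the asymptotic power of
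the two-sided Kolmogorov--Smirnov test. {\it J. Statist. Plann. Inference},
26, 1--23.

\bibitem{Par} Parker, T. (2013) A comparison of alternative approaches to
supremum-norm goodness-of-fit tests with estimated parameters.
{\it Econometric Theory}, 29, 969--1008.

\bibitem{STZ} Stute, W., Thies, S. and Zhu, L.-X. (1998) Model checks for
regression: an innovation process approach. {\it Ann. Statist.}, 26,
1916--1934.

\end{thebibliography}

\end{document}
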